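# How the Proximal Point Method Depends on Its Starting Point near a Nonconvex Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex problems, two runs of the proximal point method never move apart. We determine what remains of this property near a local minimum satisfying the Łojasiewicz gradient inequality with exponent $\theta$, when the regularization makes the auxiliary problems strongly convex. If the objective has Lipschitz third derivatives, the dependence of the iterates and their limit on the starting point is Lipschitz for $\theta<3/4$ and Hölder for $\theta=3/4$. For $\theta>3/4$ its modulus of continuity is $O\big((\log 1/\delta)^{-(2-2\theta)/(4\theta-3)}\big)$, and for every rational $\theta\in(3/4,1)$ a polynomial in five variables attains this bound. For nonsmooth weakly convex objectives the threshold is $1/2$, and the corresponding bound is attained for every rational $\theta\in(1/2,1)$. The smooth results also hold for the gradient flow.

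**Key words:** Hölder continuity, Łojasiewicz exponent, Nonconvex optimization, Proximal point methods, Stability

## 1. Introduction

We consider the proximal point method

$$u^{i+1}=\arg\min_{u\in B}\Big\{f(u)+\frac{\chi_i}{2}\|u-u^i\|^2\Big\}\tag{1.1}$$

for a function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and a closed convex set $B$. If $f$ is convex, each step is nonexpansive [13]. Two runs with the same parameters $\chi_i$ therefore satisfy

$$\|u^i-v^i\|\le\|u^0-v^0\|\qquad\text{for all } i.\tag{1.2}$$

When there are many solutions, the one selected by the method is thus a stable function of the starting point.

Kaplan and Tichatschke [8] applied (1.1) to *weakly convex* functions, for which $f+\frac\chi2\|\cdot\|^2$ is convex for some $\chi$. They observed that without convexity the proximal mapping can expand distances in every neighbourhood of a global solution [8, Example 1]. They also treated a problem whose solution set branches [8, Example 4]. This suggests our question: *what replaces (1.2) near a minimum of a nonconvex function?*

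Two partial answers are standard.

- Each step is Lipschitz with constant $\chi_i/(\chi_i-\chi)$. The resulting bound grows exponentially with $i$.
- The Łojasiewicz inequality bounds the length of a run [1, 10]. This makes the limit continuous in the starting point, and it gives a Hölder estimate when one of the two starting points is itself a solution (cf. [15]).

For two arbitrary starting points, the behaviour varies considerably even among polynomials.

**EXAMPLE 1.** Let $f(x,y)=(y^2-a^2x^m)^2$, with $0<a\le1$ and an integer $m\ge2$. Let $B$ be a ball about the origin, and choose the $\chi_i$ as in Assumption 1 below. Runs starting near the origin then converge to zeros of $f$ (Proposition 1). For small $x_0>0$, the run from $(x_0,0)$ stays on the $x$-axis, so its limit is the origin.

Now start from $(x_0,\delta)$ with $0<\delta<ax_0^{m/2}$. The quantity $g=a^2x^m-y^2$ stays nonnegative. Indeed, if a step changed its sign, a zero of $f$ on that step would be a better point in (1.1). With $g$ evaluated at the new iterate,

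$$x_i=x_{i+1}+\frac{2ma^2g}{\chi_i}\,x_{i+1}^{m-1},\qquad y_i=\Big(1-\frac{4g}{\chi_i}\Big)y_{i+1}.$$

Both coordinates stay positive, and

$$\int_{x_{i+1}}^{x_i}s^{1-m}\,ds\le\frac{2ma^2g}{\chi_i}\le\frac{ma^2}{2}\log\frac{y_{i+1}}{y_i}.$$

Summing and using $y_\infty=ax_\infty^{m/2}$, we obtain for small $\delta$

$$x_\infty\ge c\,\delta^{a^2/(1+a^2)}\quad(m=2),\qquad x_\infty\ge c\,(\log1/\delta)^{-1/(m-2)}\quad(m\ge3).\tag{1.3}$$

Thus for the cusp $y^2=x^3$, fixing the limit to within $\epsilon$ requires at least of order $1/\epsilon$ correct digits of the starting point.

We show that the worst case is determined by the Łojasiewicz exponent $\theta$, as follows.

| Objective | Lipschitz | Hölder | Modulus $(\log1/\delta)^{-q}$ |
|---|---|---|---|
| weakly convex | | $\theta=\frac12$ | $\theta>\frac12$, with $q=\frac{1-\theta}{2\theta-1}$ |
| of class $C^{3,1}$ | $\theta<\frac34$ | $\theta=\frac34$ | $\theta>\frac34$, with $q=\frac{2-2\theta}{4\theta-3}$ |

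Section 2 proves these upper bounds. The second row rests on the fact that the negative curvature of a smooth function decays as its values approach the minimum. Section 3 shows that both logarithmic bounds are attained for every rational $\theta$ in their ranges, the smooth one by polynomials. In particular, no further smoothness raises the threshold $3/4$. Section 4 treats the gradient flow and discusses related work.

## 2. Stability of the method near a minimum

Let $\bar u$ be a local minimum with $f(\bar u)=0$. In (1.1), let $B$ be the closed ball of radius $R\le1$ about $\bar u$.

**ASSUMPTION 1.**

(i) $f$ is lower semicontinuous and nonnegative on $B$, and its restriction to $\operatorname{dom}f$ is continuous at $\bar u$.

(ii) $f+\frac\chi2\|\cdot\|^2$ is convex on $B$ for some $\chi\ge0$.

(iii) For some $\kappa>0$ and $\theta\in[1/2,1)$,

$$\|v\|^2\ge\kappa f(u)^{2\theta}\qquad\text{whenever } u\in\operatorname{int}B,\ f(u)\le1,\ v\in\partial f(u).$$

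(iv) $\chi_i\ge\chi'$ for some $\chi'>\chi$, and $\sum_i1/\chi_i=\infty$.

Here $\partial f(u)=\partial(f+\frac\chi2\|\cdot\|^2)(u)-\chi u$. For small $R$, condition (iii) holds with some $\theta<1$ if $f$ is analytic, or subanalytic and continuous on a closed domain [2, 10]. Convex constraints may be included in $f$.

We write

$$\lambda_i=1/\chi_i,\qquad\bar\lambda=1/\chi',\qquad T_i=\sum_{l<i}\lambda_l,\qquad f_i=f(u^i).$$

Let $U_r=\{u\in\operatorname{dom}f:\|u-\bar u\|\le r\}$. For $0<\delta\le1/2$ put

$$D(\delta)=\sup\{\|u^i-v^i\|:\ i\ge0,\ u^0,v^0\in U_r,\ \|u^0-v^0\|\le\delta\}.$$

This quantity also bounds the distance between the limits $u^\infty$ and $v^\infty$. The radius $r$ and the positive constants $c,C$ may depend on $f$, $B$, $\chi'$ and the constants in (ii) and (iii). They do not depend on the starting points or on the sequence $\{\chi_i\}$.

We first recall the length and rate estimates of [1], with a proof that shows this uniformity.

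**PROPOSITION 1.** *Under Assumption 1, for small $r$, every run starting in $U_r$ stays within distance $R/2$ of $\bar u$ and converges to a zero of $f$. Moreover,*

$$\sum_{l\ge i}\|u^{l+1}-u^l\|\le Cf_i^{1-\theta},\tag{2.4}$$

$$f_i\le e^{-cT_i}\quad(\theta=\tfrac12),\qquad f_i\le C(1+T_i)^{-1/(2\theta-1)}\quad(\theta>\tfrac12).\tag{2.5}$$

*Proof.* Take $r$ so small that $f\le1$ on $U_r$, and put $\Delta_i=\|u^{i+1}-u^i\|$. A run that reaches a zero of $f$ stays there. We have

$$f_i-f_{i+1}\ge\frac{\Delta_i^2}{2\lambda_i},\qquad\frac{\Delta_i}{\lambda_i}\ge\sqrt\kappa\,f_{i+1}^\theta,\tag{2.6}$$

the second inequality provided that $u^{i+1}\in\operatorname{int}B$.

If $f_{i+1}\ge f_i/2$, then $f_i-f_{i+1}\ge c\Delta_if_i^\theta$. Otherwise $\Delta_i\le(2\bar\lambda f_i)^{1/2}\le Cf_i^{1-\theta}$. In both cases

$$\Delta_i\le C(f_i^{1-\theta}-f_{i+1}^{1-\theta}).$$

Choose $r\le R/4$ so that $(2\bar\lambda f)^{1/2}$ and $Cf^{1-\theta}$ are at most $R/4$ on $U_r$. Induction then keeps the iterates within $R/2$ of $\bar u$ and proves (2.4).

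By (2.6), $f_i\ge f_{i+1}(1+z_i)$, where $z_i=\frac\kappa2\lambda_if_{i+1}^{2\theta-1}$ is bounded. For $\theta=1/2$ this gives $f_{i+1}\le e^{-c\lambda_i}f_i$. For $\theta>1/2$, the inequality $(1+z_i)^{1-2\theta}\le1-cz_i$ gives $f_{i+1}^{1-2\theta}\ge f_i^{1-2\theta}+c\lambda_i$. This proves (2.5). The limit is a zero of $f$ by lower semicontinuity. □

If $f\ge0$ on all of $\mathbb R^n$, the bound $\Delta_i\le(2\bar\lambda f_i)^{1/2}$ also shows that the constraint $u\in B$ can be dropped from (1.1) for these runs.

By (2.4) and (2.5), the length of a run after step $i$ is at most $CW(T_i)$, where

$$W(T)=e^{-cT}\quad(\theta=\tfrac12),\qquad W(T)=(1+T)^{-(1-\theta)/(2\theta-1)}\quad(\theta>\tfrac12).$$

Suppose that $\|u^i-v^i\|\le A(T_i)\|u^0-v^0\|$ for all starting points in $U_r$, with $A$ nondecreasing. Use this bound up to the first index with $T_i\ge T$, and the length bound afterwards. This yields

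$$D(\delta)\le A(T+\bar\lambda)\,\delta+CW(T)\qquad\text{for every } T\ge0.\tag{2.7}$$

**THEOREM 1.** *Let Assumption 1 hold and let $r$ be small. If $\theta=1/2$, then $D(\delta)\le C\delta^\alpha$ for some $\alpha>0$. If $\theta>1/2$, then*

$$D(\delta)\le C(\log1/\delta)^{-(1-\theta)/(2\theta-1)}.$$

*Proof.* The auxiliary problem is strongly convex with modulus $\chi_i-\chi$. Hence step $i$ is Lipschitz with constant $\chi_i/(\chi_i-\chi)\le e^{C_0\lambda_i}$ for some $C_0>0$. Apply (2.7) with $A(T)=e^{C_0T}$ and $T=(\log1/\delta)/(2C_0)$. □

For smooth functions the expansion is much weaker. We use a classical estimate for nonnegative functions (cf. [6]). The notation $f\in C^{3,1}(B)$ means that the third derivatives of $f$ are Lipschitz on $B$.

**PROPOSITION 2.** *If $f\in C^{3,1}(B)$ is nonnegative, there is $\gamma>0$ such that*

$$\nabla^2f(u)\succeq-\gamma\sqrt{f(u)}\,I\qquad\text{for }\|u-\bar u\|\le R/2.\tag{2.8}$$

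*Proof.* At a zero of $f$ the Hessian is positive semidefinite. Otherwise, for a unit vector $e$ and $0<s\le R/2$, Taylor's formula gives

$$0\le f(u+se)+f(u-se)\le2f(u)+s^2\big(\nabla^2f(u)e,e\big)+Cs^4.$$

Take $s=cf(u)^{1/4}$, with $c$ so small that $s\le R/2$. □

**THEOREM 2.** *Let Assumption 1 hold with $f\in C^{3,1}(B)$, let $\gamma$ satisfy (2.8), and let $r$ be small. Then:*

(a) *if $\theta<3/4$, then $D(\delta)\le C\delta$;*

(b) *if $\theta=3/4$, then $D(\delta)\le C\delta^{\kappa/(\kappa+4\gamma)}$;*

(c) *if $\theta>3/4$, then $D(\delta)\le C(\log1/\delta)^{-(2-2\theta)/(4\theta-3)}$.*

*Proof.* Reduce $r$ so that $\bar\lambda\gamma\sqrt f\le1/2$ on $U_r$. The iterates satisfy $u^{l+1}+\lambda_l\nabla f(u^{l+1})=u^l$. By the implicit function theorem, $u^{l+1}$ is a $C^1$ function of $u^l$ with Jacobian $(I+\lambda_l\nabla^2f(u^{l+1}))^{-1}$. By (2.8), this matrix has norm at most $(1-\gamma\lambda_l\sqrt{f_{l+1}})^{-1}$. Hence

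$$\log\Big\|\frac{\partial u^i}{\partial u^0}\Big\|\le\sum_{l<i}\Big(\gamma\lambda_l\sqrt{f_{l+1}}+\gamma^2\lambda_l^2f_{l+1}\Big)\le2\gamma\sum_{l<i}\lambda_l\sqrt{f_{l+1}}.\tag{2.9}$$

Since $U_r$ is a ball, a bound for (2.9) that is uniform in $u^0$ provides a function $A$ for (2.7).

By (2.5), the right side of (2.9) is bounded if $\theta=1/2$. If $\theta>1/2$, it is at most

$$C\int_0^{T_i}(1+s)^{-1/(4\theta-2)}\,ds.$$

For $\theta<3/4$ this integral is bounded, which proves (a).

For $\theta>3/4$ we may take $\log A(T)=C(1+T)^{(4\theta-3)/(4\theta-2)}$. Given a small $\delta$, choose $T$ with $A(T+\bar\lambda)=\delta^{-1/2}$. Then $T$ is of order $(\log1/\delta)^{(4\theta-2)/(4\theta-3)}$, and (2.7) gives (c).

For (b) we need the leading constant in (2.5). The convex function $f+\frac{\chi_l}2\|\cdot-u^l\|^2$ is at most $f_l$ at both $u^l$ and $u^{l+1}$. Hence $f\le f_l$ on the segment between them. Taylor's formula at $u^{l+1}$, together with (2.8) and Assumption 1(iii), gives

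$$f_l\ge f_{l+1}+\lambda_l\Big(1-\frac\gamma2\lambda_l\sqrt{f_l}\Big)\|\nabla f(u^{l+1})\|^2\ge f_{l+1}(1+z_l),$$

where $z_l=\kappa\lambda_l\sqrt{f_{l+1}}\,(1-\frac\gamma2\lambda_l\sqrt{f_l})\ge0$. As long as $f_{l+1}>0$, the inequality $(1+z)^{-1/2}\le1-z/2+z^2$ yields

$$f_{l+1}^{-1/2}\ge f_l^{-1/2}+\frac\kappa2\lambda_l-C\lambda_l^2\sqrt{f_l}.$$

By (2.5), $\sqrt{f_l}\le C/(1+T_l)$. Summation therefore gives $f_i^{-1/2}\ge\frac\kappa2(1+T_i)-C\log(2+T_i)$. Using (2.5) once more, we obtain

$$\sqrt{f_i}\le\frac2{\kappa(1+T_i)}+C\,\frac{\log(2+T_i)}{(1+T_i)^2},$$

which is trivially true also when $f_i=0$.

Since $\sum_l\lambda_l^2f_{l+1}\le C$, the first bound in (2.9) allows $A(T)=C(1+T)^{2\gamma/\kappa}$. Here $W(T)=(1+T)^{-1/2}$. The choice $1+T=\delta^{-2\kappa/(\kappa+4\gamma)}$ in (2.7) proves (b). □

**EXAMPLE 2.** Case (b) applies to $f=h^2$ whenever $h$ is smooth and $\bar u$ is a nondegenerate critical point of $h$ with $h(\bar u)=0$. Indeed, $\|\nabla h\|^2\ge c|h|$ near such a point. For $h=y^2-a^2x^2$ with $0<a\le1$, we have

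$$\|\nabla f\|^2=16h^2(y^2+a^4x^2)\ge16a^2f^{3/2},\qquad\nabla^2f\succeq-4\sqrt f\,I.$$

Thus (b) gives the exponent $a^2/(1+a^2)$, and (1.3) shows that it is exact. Every Hölder exponent in $(0,1/2]$ therefore occurs for a quartic in two variables.

**REMARK 1.** Case (a) occurs only at Morse–Bott minima. To see this, put $\bar u=0$ and $H=\nabla^2f(0)$. Near $0$, the set $\{u:\nabla f(u)\in\ker H\}$ contains all zeros of $f$. It is a $C^2$ graph $u(\xi)=\xi+O(\|\xi\|^2)$ over $\ker H$.

By minimality, the cubic Taylor term of $f$ vanishes on $\ker H$, so $f(u(\xi))=O(\|\xi\|^4)$. If $\theta<3/4$, then by (2.4) the run from $u(\xi)$ has length $o(\|\xi\|)$. Its limit is a zero $u(\Phi(\xi))$ of $f$, where $\Phi$ is continuous and $\Phi(\xi)=\xi+o(\|\xi\|)$. By Brouwer's theorem, the image of $\Phi$ contains a neighbourhood of $0$ in $\ker H$.

Hence the zeros of $f$ near $0$ form exactly this graph. The Hessian is positive definite transversally to it, so Assumption 1(iii) holds near $0$ with $\theta=1/2$.

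**REMARK 2.** The starting points need not be close to a solution. Let $f$ be finite and weakly convex on $\mathbb R^n$. Suppose that an unconstrained run converges to a local minimum $\bar u$ at which $f-f(\bar u)$ satisfies Assumption 1, and that $\chi'$ exceeds the global constant of weak convexity. This run and all neighbouring runs enter $U_r$ after finitely many Lipschitz steps. The applicable estimate above then holds near $u^0$, with a constant that may depend on the run.

## 3. Problems attaining the logarithmic bounds

For $m\ge3$, the function in Example 1 satisfies $\|\nabla f\|^2\ge cf^{2-1/m}$ near the origin. So $\theta=1-1/(2m)$, and (1.3) matches Theorem 2(c). These exponents are all at least $5/6$, however, and they leave the threshold undecided. We now realize every rational exponent above $3/4$.

The idea is to let two branches of the solution set cross at a small angle controlled by an extra variable $t$. The ridge between the branches then separates nearby runs strongly. To keep $\theta$ small, the branches are made to open out at a short distance from the crossing.

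Fix a rational $\theta\in(3/4,1)$ and put

$$\omega=\frac{4-4\theta}{4\theta-3},\qquad\text{so that}\qquad\theta=\frac34+\frac1{4(1+\omega)}.$$

Let $d\ge0$ be the even integer with $d\le1/\omega<d+2$. The number $\nu=(d+2)\omega-1$ is positive and rational. Write $\nu=k/j$ with positive integers $j,k$.

We use the variables $u=(x,y,\zeta,t)\in\mathbb R\times\mathbb R\times\mathbb C\times\mathbb R\cong\mathbb R^5$, and $\mathbf i$ denotes the imaginary unit. Put $b=t^{2j}$ and $\tau=t^k$, so that $\tau^2=b^\nu$. Define

$$\ell=bx+x^d\operatorname{Re}\zeta,\qquad h=y^2-\ell^2,$$

$$Q=|(x+\mathbf i\tau)\zeta-x^2|^2+\big(|\zeta|^2-x\operatorname{Re}\zeta\big)^2,$$

$$F=h^2+\Lambda Q,\qquad\Lambda=10^5(d+1).\tag{3.10}$$

Thus $F$ is a sum of four squares of real polynomials.

**PROPOSITION 3.** *On the set where $|x|\le1$, $|t|\le1$ and $F\le1$, we have $\|\nabla F\|\ge cF^\theta$. At each point of this set,*

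$$\|\nabla F\|\ge\tfrac19F^{3/4}\qquad\text{or}\qquad h\le-\tfrac19F^{1/2}.\tag{3.11}$$

*Moreover, $F=0$ and $y=0$ imply $x=0$.*

*Proof.* For $(x,\tau)\ne(0,0)$ put

$$\Gamma=\frac{x^2}{x+\mathbf i\tau},\qquad p=\zeta-\Gamma,\qquad w=2\Gamma-x,$$

$$\mu=b+\frac{x^{d+2}}{x^2+\tau^2},\qquad\rho^2=x^2+\tau^2+|p|^2.$$

Then $|w|=|x|$ and $|\Gamma|^2=x\operatorname{Re}\Gamma$. With the real scalar product on $\mathbb C$, we obtain

$$Q=(x^2+\tau^2)|p|^2+\big(|p|^2+(w,p)\big)^2,\qquad\ell=\mu x+x^d\operatorname{Re}p.\tag{3.12}$$

If $F=0$ and $x\ne0$, then $p=0$ and $y^2=\mu^2x^2>0$. This proves the last assertion.

The other assertions are closed conditions, so it suffices to prove them for $t\ne0$. Fix such a $t$ and use $(x,y,p)$ as coordinates. Since $\partial_x\Gamma=1+\tau^2/(x+\mathbf i\tau)^2$, we have $|\partial_x\Gamma|\le2$ and $|\partial_xw|\le5$. In particular,

$$g:=\max\{|\partial_xF|,|\partial_yF|,|\nabla_pF|\}\le3\|\nabla F\|,$$

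where $\nabla F$ is the gradient in the original variables. From (3.12),

$$Q\le3\rho^2|p|^2,\qquad|\partial_xQ|\le22\rho|p|^2,\qquad|\nabla_pQ|\ge\rho^2|p|.$$

The last inequality follows from

$$(\nabla_pQ,p)=2(x^2+\tau^2)|p|^2+3\big(|p|^2+(w,p)\big)^2+|p|^4-(w,p)^2\ge\rho^2|p|^2.$$

Also $0<\mu\le2$, and $\mu$ is increasing in $|x|$. Hence

$$|\ell|\le3\rho,\qquad\partial_x\ell\ge\mu-d|x|^{d-1}|p|,$$

where the last term is absent if $d=0$.

Put $E=\Lambda\rho^2|p|$. The formulas for $\partial_yF$ and $\nabla_pF$, together with $|p|\le\rho$ and $\Lambda\ge27$, give

$$4|hy|\le g,\qquad E\le g+4|h\ell|,\qquad F^{3/4}\le|h|^{3/2}+E.\tag{3.13}$$

*Case 1: $\ell^2\le2y^2$.* Then $|h|\le y^2$, so $|h|^{3/2}\le g/4$ and $E\le(1+\sqrt2)g$. Hence $F^{3/4}\le3g$.

In the two remaining cases $\ell^2>2y^2$, and therefore $\ell^2/2<-h\le\ell^2$.

*Case 2: $E\ge8|\ell|^3$.* Then (3.13) gives $E\le2g$ and $F^{3/4}\le9E/8\le3g$.

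In Cases 1 and 2 the first alternative of (3.11) holds. Since $F\le1$, so does $\|\nabla F\|\ge cF^\theta$.

*Case 3: $E<8|\ell|^3$.* Then $F^{3/4}\le9|\ell|^3$, which implies the second alternative of (3.11). Since $|\ell|\le3\rho$, we have $|p|\le72|\ell|/\Lambda\le|\ell|/2$. By (3.12),

$$|\ell|\le2\mu|x|,\qquad|p|\le144\mu|x|/\Lambda.$$

The choice of $\Lambda$ now ensures that

$$\partial_x\ell\ge\frac\mu2,\qquad\Lambda|\partial_xQ|\le22E\,\frac{|p|}\rho\le\frac12\mu|\ell|^3.$$

As $\partial_xF=-4h\ell\,\partial_x\ell+\Lambda\partial_xQ$, it follows that

$$g\ge\tfrac12\mu|\ell|^3\ge\tfrac1{18}\mu F^{3/4}.\tag{3.14}$$

It remains to bound $\mu$ from below. We have $x^{d+2}\le\mu(x^2+\tau^2)$ and $\tau^2\le\mu^\nu$.

- If $|x|\le|\tau|$, then $x^{d+2}\le2\mu^{(d+2)\omega}$.
- If $|x|>|\tau|$, then $x^d\le2\mu$. Since $d\omega\le1$ and $|x|\le1$, this gives $|x|\le|x|^{d\omega}\le(2\mu)^\omega$.

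In either case $|x|\le C\mu^\omega$. Therefore $F^{1/4}\le C|\ell|\le C\mu^{1+\omega}$, and (3.14) yields $g\ge cF^\theta$. □

We also consider $\sqrt F$. It is the Euclidean norm of a polynomial mapping into $\mathbb R^4$, and hence a supremum of polynomials indexed by the unit sphere. This is the type of function in [8, Theorem 2], and it is weakly convex on balls by [8, Proposition 1].

**THEOREM 3.** *Let $\theta\in(3/4,1)$ be rational and let $F$ be given by (3.10). Take $f=F$ or $f=\sqrt F$, and $\bar u=0$. Then Assumption 1(i)–(iii) holds, with exponent $\theta$ for $F$ and exponent $2\theta-1$ for $\sqrt F$.*

*Fix $\chi'>\chi$. For every small $\delta>0$ there are starting points $u^0,v^0$ at distance $\delta$, tending to $0$ as $\delta\to0$, such that*

$$\|u^\infty-v^\infty\|\ge c\,(\log1/\delta)^{-(2-2\theta)/(4\theta-3)}\tag{3.15}$$

*for every parameter sequence satisfying Assumption 1(iv).*

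*Thus the bound of Theorem 2(c) is attained by $F$, and the logarithmic bound of Theorem 1 is attained by $\sqrt F$.*

*Proof.* The assertions about the exponents follow from Proposition 3 and from $\nabla\sqrt F=\nabla F/(2\sqrt F)$ where $F>0$. Write $F_i=F(u^i)$. For both objectives, (2.4) says that the length of a run after step $i$ is at most $C_1F_i^{1-\theta}$.

For a small $\beta>0$, to be chosen later, put

$$t_0=\beta^{1/(2j)},\qquad x_0=\beta^\omega,\qquad\zeta_0=\frac{x_0^2}{x_0+\mathbf it_0^k},\qquad\epsilon=\beta^{4+4\omega}.$$

Then

$$\epsilon^{1-\theta}=x_0,\qquad\sqrt\epsilon=\beta^2x_0^2.\tag{3.16}$$

Let $u^0=(x_0,\delta,\zeta_0,t_0)$ and $v^0=(x_0,0,\zeta_0,t_0)$, where $\delta\le\beta^{1+\omega}$. At these points $p=0$ and $\mu\le2\beta$, so $F_0\le16\epsilon$.

The objective is even in $y$, so the run from $v^0$ stays in the hyperplane $y=0$. By Proposition 3, its limit has $x$-coordinate $0$. We shall choose $\beta$ so that $u^\infty$ has $x$-coordinate at least $x_0/2$.

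Fix $\eta\in(0,1)$ with $C_1\eta^{1-\theta}\le1/4$, and let $N$ be the first index with $F_N\le\eta\epsilon$. By (3.16),

$$\|u^\infty-u^N\|\le x_0/4.\tag{3.17}$$

It remains to estimate $\|u^N-u^0\|$, and we may assume $N\ge1$.

For $i\le N-2$ we have $F_{i+1}>\eta\epsilon>0$. Put $s_i=\lambda_i$ if $f=F$, and $s_i=\lambda_i/(2\sqrt{F_{i+1}})$ if $f=\sqrt F$. In both cases

$$u^i-u^{i+1}=s_i\nabla F(u^{i+1}),\qquad F_i-F_{i+1}\ge\frac{\|u^{i+1}-u^i\|^2}{2s_i}.\tag{3.18}$$

For $\sqrt F$, the inequality follows from (2.6) and $F_i-F_{i+1}\ge2f_{i+1}(f_i-f_{i+1})$.

The $y$-component of the equation in (3.18) is $y_i=(1+4s_ih(u^{i+1}))\,y_{i+1}$. We claim that $|4s_ih(u^{i+1})|<1$. For $F$ this holds when $\beta$ is small. For $\sqrt F$ the expression is at most $2\lambda_i$. Moreover $\chi\ge2$ in that case, because $\sqrt F=\ell^2-y^2$ where $p=0$ and $|y|<|\ell|$. This proves the claim.

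Consequently $y_{i+1}>0$, and

$$\log y_{i+1}\ge\log y_i-4s_ih(u^{i+1}).\tag{3.19}$$

Let $S_1$ be the sum of the $s_i$, $i\le N-2$, for which $u^{i+1}$ satisfies the first alternative of (3.11). Let $S_2$ be the sum of the remaining ones. By (3.18),

$$\frac{(\eta\epsilon)^{3/2}}{162}\,S_1\le F_0\le16\epsilon,\qquad\text{so}\qquad S_1\le C\epsilon^{-1/2}.$$

In the steps counted by $S_1$ we have $h\le4\sqrt\epsilon$. In the others, $h\le-\frac19\sqrt{\eta\epsilon}$. Summing (3.19) and using $y_{N-1}\le1$, we obtain

$$0\ge\log\delta-C+c\sqrt\epsilon\,S_2.$$

Hence $S_1+S_2\le C\epsilon^{-1/2}\log(1/\delta)$. The Cauchy–Schwarz inequality and (3.18) give

$$\|u^{N-1}-u^0\|^2\le2F_0(S_1+S_2)\le C\sqrt\epsilon\,\log(1/\delta).$$

The remaining step satisfies $\|u^N-u^{N-1}\|^2\le2\bar\lambda f(u^0)\le C\sqrt\epsilon$. By (3.16),

$$\|u^N-u^0\|^2\le C_2\,\beta^2x_0^2\log(1/\delta),$$

where $C_2$ is independent of $\beta$, $\delta$ and $\{\chi_i\}$.

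Now choose $\beta=(16C_2\log(1/\delta))^{-1/2}$. For small $\delta$, this $\beta$ is small and satisfies $\delta\le\beta^{1+\omega}$. We obtain $\|u^N-u^0\|\le x_0/4$. Together with (3.17), this gives

$$\|u^\infty-v^\infty\|\ge x_0/2=c\,(\log1/\delta)^{-\omega/2},$$

which is (3.15). Finally, replacing $\theta$ by $2\theta-1$ in the exponent of Theorem 1 gives exactly $(2-2\theta)/(4\theta-3)$. □

In particular, $\theta$ is the least Łojasiewicz exponent of $F$ at the origin, since a smaller one would contradict Theorem 2. For every rational $\theta>3/4$ below $1$, the limit can therefore fail to be Hölder continuous, even for a polynomial objective.

## 4. Relation to gradient flows and known stability results

Łojasiewicz [10] proved that the limit map of the flow $\dot u=-\nabla f(u)$ of a nonnegative analytic function is a continuous retraction of a neighbourhood of the zero set onto that set. Kurdyka [9] extended this to functions definable in o-minimal structures. Our estimates give the worst-case modulus of continuity of the analytic retraction in terms of $\theta$.

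**COROLLARY 1.** *Under the hypotheses of Theorem 2 on $f$, its three bounds hold for gradient trajectories starting in $U_r$, uniformly in time, and for their limits. For the polynomial (3.10), the limits of the gradient flow satisfy (3.15).*

*Proof.* Take $\lambda_i\equiv\lambda$ and let $\lambda\to0$. The constants in Sections 2 and 3, and the starting points in Theorem 3, do not depend on $\lambda$. Method (1.1) is the implicit Euler scheme, which converges to the flow uniformly on bounded time intervals. The length after time $T$ is at most $CW(T)$, uniformly in $\lambda$. Hence the limits of the runs converge to the limits of the trajectories, and all the estimates pass to the limit. □

At Morse–Bott minima, differentiability of the limit map of a fixed smooth iteration goes back to Falconer [4]. The implication from exponent $1/2$ to the Morse–Bott property is due to Feehan [5] for analytic functions and to Rebjock and Boumal [11] for $C^2$ functions. Remark 1 shows that Theorem 2(a) belongs to this setting. Theorem 1 is a direct combination of standard estimates. The new content is therefore in Theorem 2(b), (c) and Theorem 3, which apply to singular solution sets.

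Multiplying the expansion factors of successive steps is the usual approach to algorithmic stability [7]. Richards and Kuzborskij [12] and Taheri and Thrampoulidis [14] improve these factors for neural networks by bounding the negative curvature in terms of the loss. Estimate (2.9) uses the same idea, with the curvature bound supplied by smoothness and minimality alone. Recent work on degenerate minima, such as Ding's non-oscillation theorem [3], describes a single trajectory. We have not found the threshold $3/4$, or the sharp moduli for pairs of trajectories, in the literature.

Two questions remain open here. We do not know how many variables are needed to attain Theorem 2(c) for $\theta$ close to $3/4$. Also, our nonsmooth examples are suprema over a compact index set. We have not shown that the threshold $1/2$ is already sharp for the finite maxima of [8, Theorem 1].
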